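# On the photon cost of decoding random and linear coherent-state codes with the most general coherent-feedback receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which sets of coherent states can be told apart by a *coherent-processing* receiver, i.e., one built from passive linear optics, auxiliary vacuum modes, coherent control signals and photon counters, with no limit on the number of feedback stages or on the control power. We first determine how far Dolinar's binary result extends. Among sets of $M$ multimode coherent states that some quantum measurement identifies with error at most $\epsilon$, the worst case requires $(1+o(1))\log M/\log(1/\epsilon)$ times as many photons with such a receiver, when $\epsilon\to0$ and this ratio diverges. Heterodyne detection attains the same factor. We then consider long codes on the pure-loss channel, with $\mathcal E$ received photons per mode. For a random code with i.i.d. symbols, the threshold for reliable decoding is exactly the rate of the best symbol-by-symbol feedback receiver, even when the general receiver is designed for the codebook. For the Gaussian codes that achieve the Holevo limit, this threshold is $\log(1+\mathcal E)$. Finally, we bound the photon efficiency of any code with a per-codeword energy constraint by the energy that exponentially many codewords place in a common mode. It follows that random linear binary-phase codes yield only a bounded number of nats per photon, whereas a quantum receiver extracts about $\log(1/\mathcal E)$ from them as $\mathcal E\to0$.

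---

Consider a block of $N$ optical modes that reaches a receiver in the coherent state $|x\rangle=|x_1\rangle\cdots|x_N\rangle$, $x\in\mathbb C^N$. A pure-loss channel only rescales $x$, so we measure all energies at the receiver, where the mean photon number is $\|x\|^2$. If part of this light is mixed with a laser reference and sent to an ideal photon counter, the count is a Poisson random variable. Dolinar [1] showed that when the reference is adjusted in response to earlier counts, this arrangement distinguishes any two coherent states as well as quantum mechanics permits.

Chung, Guha and Zheng [2] asked what becomes of this result for many hypotheses, and in particular for the codewords of a long code. With $\mathcal E\ll1$ photons per mode, the Holevo limit [3] is $\log(1/\mathcal E)+1+o(1)$ nats per photon. For a control signal held constant within each symbol, they obtained

$$\log\frac1{\mathcal E}-\log\log\frac1{\mathcal E}+O(1)\tag{1}$$

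nats per photon, as for direct detection. They also introduced a much more general receiver, which mixes the codeword with any number of vacuum modes and reconfigures its optics after every detection, and conjectured that (1) applies to it too. Rosati, Mari and Giovannetti [4] proved that mixing gives no gain in capacity when each mode is measured destructively in one step. Takeoka and Guha [5] proved a corresponding statement for Gaussian receivers. Neither result covers the general receiver of [2].

Expression (1) refers to the best code, and it suggests that little is lost by keeping the receiver semi-classical. Results on hypothesis testing point the same way. Nair, Guha and Tan [6] showed that feedback attains the optimal error exponent for every fixed set of coherent states. The gaps found by Nakahira, Kato and Usuda [7], and by Wang and Liu [8], between feedback and the optimal measurement concern a few single-mode states. Large gaps are known for narrower classes of receivers. Sabapathy and Winter [9] hid data in random Gaussian codes from measurements with nonnegative Wigner functions, which excludes photon counting. Wang and Liu [8] gave codes from which every *fixed* interferometer with counters extracts at most 72 nats per photon, although the accessible information per photon is unbounded.

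This paper has two aims. One is to find the worst-case loss of the general receiver for $M$ hypotheses. The other is to find what it can achieve on the random and linear codes with which the Holevo limit is usually approached. In Section I, we show that the likelihood functions of all such receivers are approximated by one small family. In Section II, we use this to determine the leading term of the worst-case photon cost of $M$-ary testing. In Section III, we find the exact decoding threshold of i.i.d. random codes, and prove a bound for general codes that covers random linear ones. For random Gaussian and binary-phase codes, the loss is a *factor* of order $\log(1/\mathcal E)$, rather than the additive term in (1). We do not address the conjecture of [2] itself, which optimizes over codes. Section IV concludes.

## I. THE GENERAL RECEIVER AND ITS LIKELIHOOD FUNCTIONS

A *receiver* on $N$ modes has a finite but arbitrary number $K$ of stages. At stage $k$ it chooses $v_k\in\mathbb C^N$ and a control signal $l_k\in\mathbb C$ as functions of the earlier counts, and observes

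$$Y_k\sim\mathrm{Poisson}\big(|v_k^\dagger x+l_k|^2\big).\tag{2}$$

The only constraint is that the optics be passive. On every record $y=(y_1,\dots,y_K)$,

$$\sum_k v_kv_k^\dagger\preceq I,\qquad\text{and hence}\qquad\sum_k\|v_k\|^2\le N.\tag{3}$$

This is the general receiver of [2], in the form also used in [8]. Every rule obeying (3) can be built from beamsplitters and phase shifters, and so defines a quantum measurement. We write $W(y|x)$ for the probability of the record $y$.

The model includes internal loss and on-off detectors. Homodyne detection, heterodyne detection and Dolinar's continuous feedback are limits of it. Our bounds are uniform in $K$ and in the $l_k$, so they apply to these limits as well. Logarithms are natural, and $c$ denotes an absolute constant that may change from one formula to the next.

Since $K$ is unrestricted, a receiver can have far more adjustable parameters than a codebook has entries. We therefore cannot limit its power by counting receivers. The following lemma lets us count likelihood functions instead.

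**Lemma 1.** *Let $n\ge1$, $0<\delta\le1$ and $G=20Nn/\delta$. There is a family $\mathcal F$ of positive continuous functions on $B=\{x\in\mathbb C^N:\|x\|^2\le n\}$, with $\log|\mathcal F|\le G^{12}$, that has the following property. For every receiver, there are numbers $c_y\ge0$ and functions $f_y\in\mathcal F$ such that*

$$\sum_y|W(y|x)-c_yf_y(x)|\le\delta\qquad\text{for all }x\in B.\tag{4}$$

**Proof.** Appendix A. ∎

The reason is that a control signal is either weak or strong. Stages with weak control produce only polynomially many clicks in total. Stages with strong control may produce any number of clicks, but their combined effect on the likelihood is nearly the exponential of a quadratic.

A large random sample reproduces the averages of all functions in such a family at once. Arguments of this kind are used in quantum data locking [10], with a net over all state vectors. That net would be too large here, because the codewords we consider *can* be distinguished by a quantum measurement.

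**Lemma 2.** *Let $X$ be a random vector in $\mathbb C^N$ with $\mathbb E\|X\|^2\le n$, where $n\ge1$. Let the codewords $x_1,\dots,x_M$ be independent copies of $X$, and let $L=2+\log M$ and $t\ge1$. With probability at least $1-e^{-t}$ over the codebook, every receiver satisfies*

$$I(J;Y)\le I(X;Y)+\log t+c\log(NnL).\tag{5}$$

*On the left, the input is $x_J$ for a uniform message $J$. On the right, the same receiver is given the input $X$.*

**Proof.** Appendix B. ∎

The receiver in (5) may be chosen after the codebook is drawn. It remains to evaluate $I(X;Y)$ for independent symbols. For a distribution $P$ on $\mathbb C$, let $I_{\sf D}(P)$ be the supremum of $I(X;Y)$ over one-mode receivers with $X\sim P$. These are the Dolinar-type receivers, whose control signal may vary within the symbol. Let $H_{\sf B}$ denote the binary entropy.

**Lemma 3.** *If the $N$ symbols of $X$ are i.i.d. with distribution $P$, then every receiver satisfies $I(X;Y)\le NI_{\sf D}(P)$. For the circularly symmetric Gaussian distribution of variance $\mathcal E$,*

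$$I_{\sf D}=\log(1+\mathcal E).\tag{6}$$

*For binary phase-shift keying (BPSK), with equiprobable symbols $\pm\sqrt{\mathcal E}$,*

$$I_{\sf D}=\log2-H_{\sf B}\Big(\tfrac12\big(1-\sqrt{1-e^{-4\mathcal E}}\big)\Big)=2\mathcal E+O(\mathcal E^2).\tag{7}$$

**Proof.** Appendix C. ∎

Lemma 3 assembles known ideas. Its first part follows the usual proof that accessible information is additive [11]. The values (6) and (7) are the accessible informations of the two ensembles [12, 13].

## II. $M$-ARY HYPOTHESIS TESTING

Call coherent states $|x_1\rangle,\dots,|x_M\rangle$, on any number of modes, *$\epsilon$-distinguishable* if some quantum measurement identifies each of them with probability at least $1-\epsilon$. We ask how much brighter they must be made for a coherent-processing receiver to do the same.

Let $\kappa(M,\epsilon)$ be the infimum of the numbers $\kappa$ such that, for every $\epsilon$-distinguishable set of size $M$, some receiver identifies each state $|\sqrt\kappa\,x_m\rangle$ with probability at least $1-\epsilon$. In this notation, Dolinar's result gives $\kappa(2,\epsilon)=1$ for $0<\epsilon<1/2$.

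**Theorem 4.** *If $\epsilon\to0$ and $\log M/\log(1/\epsilon)\to\infty$, then*

$$\kappa(M,\epsilon)=(1+o(1))\,\frac{\log M}{\log(1/\epsilon)}.\tag{8}$$

*The upper bound is attained by heterodyne detection. The lower bound holds even if only the receiver's average error, under equal priors, is required to be at most $\epsilon$.*

**Proof.** Appendix D. ∎

Thus no generalization of Dolinar's receiver within this architecture stays within a constant factor of the quantum photon requirement for all $M$. This applies to the Rényi-entropy rules proposed in [2], with any schedule of orders and any mixing of the modes, and equally to the globally optimal control. On the hardest sets, a quantum measurement needs about $\log(1/\epsilon)$ photons, while every coherent-processing receiver needs about $\log M$.

These sets occupy a number of modes that is a small power of $M$. There is no conflict with the optimal exponent found in [6], where the set is held fixed as its energy grows.

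## III. CODED TRANSMISSIONS AND ACHIEVABLE RATES

We now fix the photon number $\mathcal E>0$ per mode and a rate $R>0$, and let $N\to\infty$ with $\frac1N\log M\to R$. Messages are equally likely. For a given codebook, let $P_c^{(N)}$ be the supremum, over all receivers and decoders, of the average probability of correct decoding.

**Theorem 5.** *Let all symbols of the codebook be drawn independently from a distribution $P$ of finite mean photon number. With probability at least $1-e^{-N}$, every receiver satisfies*

$$I(J;Y)\le NI_{\sf D}(P)+O(\log N),\tag{9}$$

*and consequently $P_c^{(N)}\le I_{\sf D}(P)/R+o(1)$. Conversely, if $R<I_{\sf D}(P)$, one fixed receiver applied separately to each symbol has an error probability that tends to zero in expectation over the codebook.*

**Proof.** Appendix E. ∎

The threshold for reliable decoding is therefore exactly $I_{\sf D}(P)$, at every photon number. Mixing across symbols, auxiliary modes and feedback from one symbol to another add nothing to it. Exceptions are very rare. Taking $t=e^{\gamma N}$ in Lemma 2 shows that a codebook permits a gain of more than $\gamma+o(1)$ nats per mode with probability at most $\exp(-e^{\gamma N})$.

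To see the size of the loss, take $\mathcal E\approx0.0027$, where the Holevo limit is 10 bits per photon. A quantum receiver attains this limit with a random Gaussian code [3]. By (6), such a code can be decoded by coherent processing only up to 1.44 bits per photon. For a random BPSK code, (7) gives about 2.9 bits per photon.

The proof of Theorem 5 uses the independence of exponentially many codewords, and so it says nothing about linear codes. To treat those, we identify a geometric property that a code must have if coherent processing is to decode it at high photon efficiency.

Consider a sequence of codes whose codewords all satisfy $\|x_m\|^2\le N\mathcal E$. We call it *$\beta$-spread* if

$$\sup_{\|u\|=1}\#\big\{m:\ |u^\dagger x_m|^2>\beta N\mathcal E\big\}\le e^{o(N)}.\tag{10}$$

That is, no single mode $u$ carries more than a fraction $\beta$ of the energy budget for exponentially many codewords. The mode may be any superposition of the $N$ transmitted modes.

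**Theorem 6.** *Every $\beta$-spread sequence of codes of rate $R$ satisfies*

$$\frac R{\mathcal E}\,\limsup_{N\to\infty}P_c^{(N)}\le\log\Big(1+\frac\beta{\mathcal E}\Big)+c.\tag{11}$$

**Proof.** Appendix F. ∎

**Corollary 7.** *(a) For each $N$, take the binary linear code with a uniformly random $\lceil NR/\log2\rceil\times N$ generator matrix, and transmit it by BPSK. Then, almost surely,*

$$\limsup_{N\to\infty}P_c^{(N)}\le\frac{\log(1+R/\mathcal E)+c}{R/\mathcal E}.\tag{12}$$

*In particular, reliable decoding requires $R/\mathcal E$ to be below an absolute constant.*

*(b) The bound (11) is tight up to its additive constant. For every fixed $\Gamma$ above an absolute constant, and all sufficiently small $\mathcal E$, direct detection reliably decodes some $\Gamma\mathcal E$-spread sequence with $R/\mathcal E\ge\log\Gamma-c$.*

**Proof.** Appendix G. ∎

A quantum receiver decodes the codes in (a) at all rates below

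$$H_{\sf B}\big(\tfrac12(1-e^{-2\mathcal E})\big)=\mathcal E\log(1/\mathcal E)+\mathcal E+o(\mathcal E).$$

Indeed, the coding bound of Hayashi and Nagaoka [14] needs only pairwise independent codewords. A random coset provides these, and the receiver can undo the coset shift by phase flips.

Theorem 6 also bears on the observation in [2] that optical pre-processing can reduce the transmitter's peak power. The Hadamard scheme of Guha [15] attains high photon efficiency with BPSK, which shows that (a) cannot be extended to all BPSK codes. By (11), however, reliable decoding at $r$ nats per photon requires $1+\beta/\mathcal E\ge e^{r-c}$. The ratio $\beta/\mathcal E$ thus acts as a peak-to-average power ratio that does not depend on the choice of modes. Pre-processing can remove the peaks from the transmitted waveform, but the code must still have them in the sense of (10).

## IV. CONCLUSION

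We examined the most general coherent-processing receiver on signal sets that were not designed for it. For many hypotheses and small error, its worst-case photon cost agrees to leading order with that of heterodyne detection. On i.i.d. random codes, its threshold is exactly that of a symbol-by-symbol feedback receiver. On random linear BPSK codes, its photon efficiency stays bounded as $\mathcal E\to0$. Efficiencies as large as (1) are available only for codes in which exponentially many codewords concentrate energy in a common mode.

We have not determined the best constant in Corollary 7(a). Comparison with (7) suggests that it is 2 nats per photon in the limit $\mathcal E\to0$. We have also not shown that the success probability tends to zero immediately above the threshold in Theorem 5. Non-classical control light lies outside our model.

## Appendix A: Proof of Lemma 1

We show that, apart from records of small total probability, each likelihood function is described by polynomially many parameters, which we then round.

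A stage with $v_k=0$ contributes a factor independent of $x$, which we absorb into $c_y$. For the other stages, put

$$\tau_k=\|v_k\|^2,\qquad u_k=v_k/\|v_k\|,\qquad b_k=l_k/\|v_k\|,\qquad z_k=u_k^\dagger x.$$

The mean count is $\tau_k|z_k+b_k|^2$, where $\sum_k\tau_k\le N$ and $|z_k|^2\le n$ for $x\in B$. Call a stage *weak* if $|b_k|\le G^4$, and *strong* otherwise.

First, add dark counts of mean $\tau_k/G$ to every weak stage, and call the resulting channel $W'$. The two receivers can be coupled to agree until a dark count occurs, so

$$\sum_y|W(y|x)-W'(y|x)|\le2N/G.\tag{A1}$$

Next, define three functions of the record alone:

$$d=\sum_{\rm weak}y_k,\qquad s=\sum_{\rm strong}\frac{y_k}{|b_k|^2},\qquad h=\sum_{\rm strong}\big(y_k-\tau_k|b_k|^2\big)\frac{u_k}{\bar b_k}.$$

At a strong stage, $|z_k/b_k|\le1/2$. Under $W'(\cdot|x)$, for any $x\in B$, we therefore have $\mathbb Ed\le4NG^8$ and $\mathbb Es\le4N$.

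To bound $h$, centre each $y_k$ at its conditional mean. The centred terms form a martingale whose second moment is $\mathbb Es\le4N$. The remaining terms have total norm at most

$$\sum_{\rm strong}\tau_k\big(2|z_k|+|z_k|^2/|b_k|\big)\le3N\sqrt n.$$

Hence $\mathbb E\|h\|\le5Nn$. Call a record *regular* if $d\le G^9$, $s\le G$ and $\|h\|\le G$. By Markov's inequality, the other records have probability at most $13Nn/G$ for every $x\in B$. We set $c_y=0$ for them.

For $|w|\le1/2$,

$$\big|\log|1+w|^2-2\,\mathrm{Re}\,w+\mathrm{Re}\,w^2\big|\le2|w|^3.$$

Apply this with $w=z_k/b_k$. Up to a term independent of $x$, the strong stages contribute

$$2\,\mathrm{Re}\,h^\dagger x-\sum_{\rm strong}\Big(y_k\,\mathrm{Re}\frac{z_k^2}{b_k^2}+\tau_k|z_k|^2\Big)$$

to $\log W'(y|x)$. On a regular record, the error is at most $2n^{3/2}G^{-4}s\le1/G$. Including the weak stages, we find that $W'(y|x)$ equals, within a factor $e^{\pm1/G}$, a constant $c_y$ times

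$$e^{q(x)}\prod_{j=1}^d\big(|u_j^\dagger x+b_j|^2+1/G\big).\tag{A2}$$

There is one factor for each click in a weak stage. The function $q$ is a real polynomial of degree at most two, with no constant term, in the $2N$ real coordinates of $x$. Its coefficients have magnitude at most $2NG^4+2N+2\|h\|+2s\le G^5$.

Round the coefficients of $q$, and the real coordinates of all $u_j$ and $b_j$, toward zero to multiples of $G^{-13}$. On $B$, this changes $q$ by at most $4NnG^{-13}$. It changes each $u_j^\dagger x+b_j$ by at most $\sqrt{8Nn}\,G^{-13}\le\sqrt G\,G^{-13}$. The function $\zeta\mapsto\log(|\zeta|^2+1/G)$ is $\sqrt G$-Lipschitz, so the logarithm of (A2) changes by at most $G^{-12}+G^{-3}\le1/G$.

Let $f_y$ be the rounded function. On regular records, $|W'-c_yf_y|\le3W'/G$. Together with (A1), the total error is at most $(2N+13Nn+3)/G\le\delta$.

Finally, let $\mathcal F$ consist of all functions (A2) with $d\le G^9$ and all real parameters in $G^{-13}\mathbb Z\cap[-G^5,G^5]$. There are at most $G^{10}$ parameters, each with at most $G^{19}$ values. Since $G\ge20$, summing over $d$ gives $\log|\mathcal F|\le G^{12}$. ∎

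## Appendix B: Proof of Lemma 2

We compare both mutual informations with the mean of one truncated log-likelihood.

Apply Lemma 1 to the ball $B=\{\|x\|^2\le nL\}$ with $\delta=1/L$, so that $G=20NnL^2$ and $\Pr(X\notin B)\le1/L\le1/2$. Extend each $f\in\mathcal F$ by zero outside $B$, and rescale it so that $\mathbb Ef(X)=1$. Averaging (4) over $X$ then gives $\sum_yc_y\le2$ for every receiver.

Put $H=2L(G^{12}+t)$ and $\sigma=\log(M/H)$. Since $\log H\le\log t+c\log(NnL)$, it suffices to prove

$$I(J;Y)\le I(X;Y)+\log H+10.\tag{B1}$$

If $\sigma\le0$, this follows from $I(J;Y)\le\log M$. Assume that $\sigma>0$.

For $f\in\mathcal F$, let $\phi_f=f\cdot(\sigma-\log_+f)_+$. Then $0\le\phi_f\le e^\sigma$ and $\mathbb E\phi_f(X)\le L$, so $\mathbb E\phi_f(X)^2\le Le^\sigma$. The Chernoff bound, with $e^{-a}\le1-a+a^2/2$ for $a\ge0$, shows that

$$\frac1M\sum_m\phi_f(x_m)\ge\mathbb E\phi_f(X)-1\tag{B2}$$

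fails with probability at most $\exp(-M/(2Le^\sigma))=\exp(-G^{12}-t)$. With probability at least $1-e^{-t}$, (B2) therefore holds for all $f\in\mathcal F$. Fix such a codebook and any receiver.

Define $\ell(x,y)=\min\{\log_+f_y(x),\sigma\}$ for $x\in B$, and $\ell(x,y)=\sigma$ otherwise. By (4), the two sums

$$\sum_yW(y|x)\big(\sigma-\ell(x,y)\big)\qquad\text{and}\qquad\sum_yc_y\phi_{f_y}(x)$$

differ by at most $\delta\sigma\le1$ on $B$, and both vanish outside $B$. Multiplying (B2) by $c_y$ and summing over $y$ gives

$$\mathbb E\,\ell(x_J,Y)\le\mathbb E\,\ell(X,Y)+4.\tag{B3}$$

We first bound the right-hand side. We have $\exp(\ell\,\mathbf 1_B)\le1+f_y(x)$, and the latter has mean 2 when $X$ and $Y$ are made independent. The variational inequality for relative entropy then gives

$$\mathbb E\,\ell(X,Y)\le I(X;Y)+\log2+\sigma\Pr(X\notin B)\le I(X;Y)+\log2+1.\tag{B4}$$

For the left-hand side, let $Q$ be the output distribution of the code, and let $i=\log\big(W(Y|x_J)/Q(Y)\big)$. Then $i\le\log M=\sigma+\log H$. By (4), the event

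$$\mathcal B=\{x_J\in B,\ W(Y|x_J)>2c_Yf_Y(x_J)\}$$

has probability at most $2\delta$. Considering the cases $\ell=\sigma$ and $\ell<\sigma$ separately, we obtain

$$i\le\ell(x_J,Y)+\log H+\log\Big(1+\frac{2c_Y}{Q(Y)}\Big)+L\,\mathbf 1_{\mathcal B}.$$

By Jensen's inequality, the last logarithm has mean at most $\log5$. Taking expectations and using (B3) and (B4) proves (B1). ∎

## Appendix C: Proof of Lemma 3

Let $X_{-i}$ denote all symbols other than $X_i$. By independence,

$$I(X;Y)=\sum_iI(X_i;Y|X_1^{i-1})\le\sum_iI(X_i;Y|X_{-i}).$$

Once $X_{-i}$ is fixed, its contribution to (2) can be absorbed into the control signal. Moreover, (3) implies $\sum_k|v_{k,i}|^2\le1$. The conditional channel from $X_i$ to $Y$ is therefore a one-mode receiver, and each term is at most $I_{\sf D}(P)$.

For the Gaussian value, we use Lieb's theorem [16]: for every one-mode state $\rho$, the density $\langle z|\rho|z\rangle/\pi$ has differential entropy at least $\log(\pi e)$. Write $W(y|x)=\langle x|\Pi_y|x\rangle$, and put $q=\mathcal E/(1+\mathcal E)$ and $z=x/\sqrt q$. With $\hat n$ the number operator,

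$$q^{\hat n/2}|z\rangle=e^{-|x|^2/(2\mathcal E)}|x\rangle.$$

The posterior density of $z$ is thus $\langle z|\rho_y|z\rangle/\pi$, where $\rho_y\propto q^{\hat n/2}\Pi_yq^{\hat n/2}$. Hence

$$I(X;Y)\le\log(\pi e\mathcal E)-\log(\pi eq)=\log(1+\mathcal E).$$

Heterodyne detection attains this value. It is the limit of two stages with $v_1=v_2=1/\sqrt2$ and strong control signals in quadrature. Lower semicontinuity of mutual information then gives (6).

For two equiprobable pure states, the minimum-error measurement maximizes the mutual information [13]. Dolinar's receiver realizes that measurement [1, 2], which gives (7). ∎

## Appendix D: Proof of Theorem 4

Write $\ell=\log(1/\epsilon)$. We first construct the hard sets, and then analyse heterodyne detection.

*Lower bound.* Fix $\eta\in(0,1)$ and an integer $d>2c/\eta$, with $c$ as in (5). Let $N=\lceil M^{1/d}\rceil$, and draw $x_1,\dots,x_M$ with i.i.d. circularly symmetric Gaussian entries of variance $(1+2\eta)\ell/N$. Put $e_m=x_m/\|x_m\|$. With probability tending to one,

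$$\|x_m\|^2\ge(1+\eta)\ell\quad\text{and}\quad|e_m^\dagger e_{m'}|\le N^{-1/3}\qquad\text{for all }m\ne m'.$$

Indeed, each norm condition fails with probability exponentially small in $N$, each overlap condition fails with probability $(1-N^{-2/3})^{N-1}$, and $M\le N^d$.

Let a quantum receiver first measure the total photon number $k$. This leaves the state $e_m^{\otimes k}$. For $k\ge6d$, the Gram matrix $S$ of these states has off-diagonal entries of magnitude at most $M^{-2}$, so $S\succeq(1-1/M)I$. The square-root measurement then identifies state $m$ with probability $\big((S^{1/2})_{mm}\big)^2\ge1-1/M$. The overall error is at most

$$\frac1M+\Pr\big\{\mathrm{Poisson}((1+\eta)\ell)<6d\big\}=o(\epsilon).$$

The set is therefore eventually $\epsilon$-distinguishable.

Now choose $\kappa$ so that $\kappa(1+2\eta)\ell=(1-\eta)\log M$. Apply Lemma 2 to the vectors $\sqrt\kappa\,x_m$, with $t=1$ and $n=(1-\eta)\log M$. Lemma 3 gives $I(X;Y)\le N\log(1+n/N)\le n$. So with probability at least $1-1/e$, every receiver has

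$$I(J;Y)\le\big(1-\eta+c/d+o(1)\big)\log M.$$

By Fano's inequality, its average error is at least $\eta/2-o(1)$, which eventually exceeds $\epsilon$. Some set has both of these properties. Smaller values of $\kappa$ also fail, since a receiver may attenuate its input. Letting $\eta\to0$ proves the lower bound.

*Upper bound.* Let $\{\Pi_m\}$ identify each state with probability at least $1-\epsilon$, where $\epsilon<1/4$, and put $\rho=\log(1/(4\epsilon))$. For any coherent state $|\mu\rangle$, inserting $I=\Pi_m+(I-\Pi_m)$ and using Cauchy–Schwarz gives

$$e^{-\|\mu-x_m\|^2/2}=|\langle\mu|x_m\rangle|\le\sqrt{\langle\mu|\Pi_m|\mu\rangle}+\sqrt\epsilon.\tag{D1}$$

If $\|\mu-x_m\|^2\le\rho$, then $\langle\mu|\Pi_m|\mu\rangle\ge\epsilon$. Every ball of squared radius $\rho$ therefore contains at most $1/\epsilon$ of the $x_m$. Taking $\mu=x_{m'}$ in (D1) also shows that $\|x_m-x_{m'}\|^2\ge\rho$ for $m\ne m'$.

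Suppose that message $m$ is sent. By adding an independent Brownian bridge to the rescaled heterodyne outcome for $|\sqrt\kappa\,x_m\rangle$, the receiver can generate the path

$$Y_t=tx_m+B_t,\qquad0\le t\le\kappa,$$

where $B$ is a complex Brownian motion of variance $t$ per coordinate. We use $[0,\kappa_1]$ to locate a ball containing $x_m$, and the remaining time $\kappa_2=\kappa-\kappa_1$ to decide within it. The first step combines the identity behind Duncan's theorem [17] with the averaging of successive Bayes estimates used in [18].

Let $\pi_t(j)\propto\exp(2\,\mathrm{Re}\,x_j^\dagger Y_t-t\|x_j\|^2)$ be the posterior for a uniform prior, and let $\mu_t=\sum_j\pi_t(j)x_j$. Put

$$A=\int_0^{\kappa_1}\|x_m-\mu_t\|^2dt,\qquad Z=2\,\mathrm{Re}\int_0^{\kappa_1}(x_m-\mu_t)^\dagger dB_t.$$

Itô's formula gives $A+Z=\log(M\pi_{\kappa_1}(m))\le\log M$. The quadratic variation of $Z$ is $2A$, so $\mathbb Ee^{-\theta Z-\theta^2A}\le1$. For $0<\theta<1$, it follows that

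$$\mathbb Ee^{\theta(1-\theta)A}\le M^\theta.$$

Choose

$$\kappa_1=\frac{\theta\log M+\log(2/\epsilon)}{\theta(1-\theta)\rho},\qquad\kappa_2=\frac{4\log(2/\epsilon^2)}\rho.$$

Then $A\le\kappa_1\rho$ except with probability $\epsilon/2$. In that case, by convexity, $x_m$ lies within squared distance $\rho$ of $\kappa_1^{-1}\int_0^{\kappa_1}\mu_t\,dt$.

Now apply maximum-likelihood decoding to the independent increment $Y_\kappa-Y_{\kappa_1}$, among the at most $1/\epsilon$ candidates in this ball. The additional error is at most $(2\epsilon)^{-1}e^{-\kappa_2\rho/4}=\epsilon/4$. The total of $3\epsilon/4$ leaves room to approximate heterodyne detection with finite control signals. With $\theta=\sqrt{\ell/\log M}$, we have $\kappa_1+\kappa_2=(1+o(1))\log M/\ell$. ∎

## Appendix E: Proof of Theorem 5

Apply Lemma 2 with $t=N$ and $n=\max\{1,N\mathcal E\}$, where $\mathcal E$ is the mean photon number of $P$. Together with Lemma 3, this gives (9). Fano's inequality then gives the bound on $P_c^{(N)}$.

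If $R<I_{\sf D}(P)$, choose a one-mode receiver with $I(X;Y)>R$ and apply it to each symbol. This produces a memoryless classical channel, and Shannon's random-coding theorem completes the proof. ∎

## Appendix F: Proof of Theorem 6

The idea is that a very informative click, once its phase is roughly known, moves the posterior mean of the codeword by a large amount. Condition (10) limits the total movement for as long as exponentially many messages remain plausible.

Fix $\gamma\in(0,1)$, and put $D^2=4(1+\beta/\mathcal E)$. In this appendix, $C$ denotes constants that may depend on $\mathcal E$, $\beta$ and $R$, but not on $N$ or the receiver.

*Continuous time.* Stages with $v_k=0$ supply only local randomness. We fix this, and any randomness in the decoder, without lowering the success probability. Let each remaining stage last for a time $\|v_k\|^2$, during which $u_t=v_k/\|v_k\|$ and $l_t=l_k/\|v_k\|$. After the last stage, put $u_t=0$ and $l_t=0$. The counts are then those of a point process on $[0,N]$ with intensity $\lambda_t=|u_t^\dagger x_J+l_t|^2$, and (3) gives

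$$\int_0^N|u_t^\dagger x_J|^2dt\le N\mathcal E.\tag{F1}$$

We use the likelihood-ratio formula for marked point processes [19]. We also use the facts that, for predictable $g$, the difference $\sum_{\rm clicks}g_t-\int g_t\lambda_t\,dt$ has mean zero and variance $\mathbb E\int g_t^2\lambda_t\,dt$ whenever the latter is finite.

*An observer with side information.* Consider an observer who sees the clicks, together with the marks and announcements defined below. The observer does not influence the receiver. Let $\mu_t$ be the observer's posterior mean of $x_J$, and put

$$z_t=u_t^\dagger(x_J-\mu_{t-}),\qquad b_t=l_t+u_t^\dagger\mu_{t-},\qquad\rho_t=|b_t|^2+\mathcal E,$$

so that $\lambda_t=|z_t+b_t|^2$.

If $|z_t|^2\le D^2\rho_t$, a click at time $t$ carries the mark $0$, and we set $j_t=0$. Otherwise, its mark consists of the quadrant of $z_t$ and the integer $j_t\ge1$ for which

$$D^2\mathcal Ee^{j_t-1}<|z_t|^2\le D^2\mathcal Ee^{j_t}.$$

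Since $|z_t|^2\le4N\mathcal E$, we have $j_t\le1+\log N$.

Assign the reference intensity $\rho_t$ to the mark $0$, and $2^{-j}\mathcal E/4$ to each of the four marks of level $j$. These intensities sum to $\rho_t+\mathcal E$ and depend only on the observer's past. Let $\nu_t$ be the reference intensity of the mark that a click at time $t$ would carry. The log-likelihood ratio of the true message against the reference is

$$\Lambda_t=\sum_{\text{clicks }s\le t}\log\frac{\lambda_s}{\nu_s}-\int_0^t(\lambda_s-\rho_s-\mathcal E)\,ds.$$

Its compensator is $A_t=\int_0^ta_s\,ds$, where

$$a=\lambda\log\frac\lambda\nu-\lambda+\rho+\mathcal E\ \ge\ \nu\,\varphi(\lambda/\nu)\ \ge\ 0,\qquad\varphi(w)=w\log w-w+1.$$

At each time $i/N$, $1\le i\le N^2$, the observer is told whether $A_{i/N}\ge(1-\gamma)NR$. Let $V$ be the first index with a positive answer, with $V=\infty$ if there is none. We stop at $\tau=\min\{V/N,N\}$.

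These definitions are not circular. Between clicks and announcements, Bayes' rule involves only the total intensity $\lambda_t$. Each mark or announcement is a function of the message and of the preceding history.

*The rate of information gain.* We claim that

$$a_t\le(\log D^2+c)|z_t|^2+c\,\mathcal E+2j_t\lambda_t.\tag{F2}$$

We use two inequalities, valid for $w\ge0$:

$$\varphi(w)\le(\sqrt w-1)^2(\log_+w+c),\qquad w\log^2w\le c\log(e+w)\,\varphi(w).\tag{F3}$$

Each follows by continuity after examining $w\to0$, $w\to1$ and $w\to\infty$.

Suppose first that $j=0$, so that $a=\rho\,\varphi(\lambda/\rho)+\mathcal E$. If $\lambda\ge\rho$, then $\sqrt\lambda-\sqrt\rho\le|z|$ and $\lambda/\rho\le(1+D)^2\le4D^2$. If $\lambda<\rho$, then $\sqrt\rho-\sqrt\lambda\le|z|+\sqrt{\mathcal E}$. In either case, the first inequality in (F3) gives (F2).

Suppose next that $j\ge1$. Then

$$\rho\le|z|^2,\qquad\lambda\le(1+1/D)^2|z|^2,\qquad\lambda/\nu\le9D^2(2e)^j.$$

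Since $(1+1/D)^2\log D^2\le\log D^2+c$ for $D\ge2$, (F2) again follows.

These estimates also show that $a_t\le CN\log N$ and $\lambda_t/\nu_t\le CN^2$. Because the announcements are $1/N$ apart,

$$A_\tau\le(1-\gamma)NR+C\log N.$$

By the second inequality in (F3),

$$\mathbb E(\Lambda_\tau-A_\tau)^2=\mathbb E\int_0^\tau\lambda_t\log^2\frac{\lambda_t}{\nu_t}\,dt\le C\log N\;\mathbb EA_\tau\le CN\log N.$$

Chebyshev's inequality now gives

$$\Pr\{\Lambda_\tau>(1-\gamma/2)NR\}\to0.\tag{F4}$$

*The observer cannot form a short list.* Let $\mathcal L$ be any list of at most $e^{o(N)}$ messages determined by the observer's record up to time $\tau$. We show that

$$\Pr\{J\in\mathcal L\}\to0.\tag{F5}$$

Let $\mathbb Q$ be the law of the marked process with the reference intensities. Here $\mu_t$ is computed as though all earlier announcements were negative, and is set to zero on histories that no message can produce. This law does not depend on the message.

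Fix a value $v$ of $V$, which also fixes $\tau$. On the paths that message $m$ can produce with $V=v$, its density with respect to $\mathbb Q$ is $e^{\Lambda_\tau}$. Therefore

$$\Pr\{J\in\mathcal L,\ V=v,\ \Lambda_\tau\le(1-\gamma/2)NR\}\le\frac{e^{(1-\gamma/2)NR}}M\sum_m\mathbb Q\{m\in\mathcal L\}\le e^{-\gamma NR/2+o(N)},$$

where the list is evaluated with $V=v$. Summing over the $N^2+1$ values of $v$ and using (F4) proves (F5).

We apply (F5) twice. First, when $V=\infty$, the observer sees all the counts and can compute the decoder's output. The probability $P_c$ of correct decoding is thus at most $\Pr\{V<\infty\}+o(1)$, and so

$$\mathbb EA_\tau\ge(1-\gamma)NR\,P_c-o(N).\tag{F6}$$

Second, let $u$ be a unit vector parallel to $\mu_\tau$, and take for $\mathcal L$ the set in (10). Jensen's inequality and (F5) give

$$\mathbb E\|\mu_\tau\|^2\le\mathbb E|u^\dagger x_J|^2\le\beta N\mathcal E+o(N).\tag{F7}$$

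*Counting the informative clicks.* After a click of level $j\ge1$, all messages still possible have their values of $z_t$ in one quadrant, with $|z_t|^2>D^2\mathcal Ee^{j-1}\ge D^2\mathcal Ej$. Projecting onto the bisector of that quadrant gives

$$\|\mu_t-\mu_{t-}\|^2\ge\tfrac12D^2\mathcal E\,j.$$

The process $\mu_t$ is a bounded martingale for the observer. The expected sum of its squared jumps up to $\tau$ is therefore at most $\mathbb E\|\mu_\tau\|^2$. By (F7),

$$\mathbb E\int_0^\tau j_t\lambda_t\,dt=\mathbb E\sum_{\text{clicks }t\le\tau}j_t\le\frac{2\beta N}{D^2}+o(N)\le\frac{N\mathcal E}2+o(N).\tag{F8}$$

Finally, $u_t$ and the event $\{t\le\tau\}$ are known to the observer before time $t$. A conditional variance is at most the corresponding second moment, so (F1) gives $\mathbb E\int_0^\tau|z_t|^2dt\le N\mathcal E$. Integrating (F2), and using (F6) and (F8), we obtain

$$(1-\gamma)R\,P_c\le\mathcal E(\log D^2+c)+o(1),$$

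uniformly over receivers. Letting $N\to\infty$ and then $\gamma\to0$ proves (11). ∎

## Appendix G: Proof of Corollary 7

We verify (10) for two ensembles, using the following bound [20, Theorem 4.4.5]. If a real $k\times N$ matrix $T$ has independent mean-zero entries with $\mathbb E\exp(T_{ij}^2/\sigma^2)\le2$, then

$$\|T\|\le c\,\sigma(\sqrt N+\sqrt k+t)$$

with probability at least $1-2e^{-t^2}$.

Take $k=\lceil1/R\rceil$ and $t^2=2kNR$. Consider all $k$-tuples of messages whose codewords form the rows of such a matrix. There are at most $M^k=e^{kNR+o(N)}$ of them. By the union bound and the Borel–Cantelli lemma, almost surely all of these matrices satisfy

$$\|T\|^2\le c_0\sigma^2kNR$$

for all large $N$, where $c_0$ is an absolute constant. Hence, for any unit vector $u$, the set in (10) contains no such tuple when

$$\beta=c_0\sigma^2R/\mathcal E.\tag{G1}$$

For (a), we use the observation of Zyablov and Pinsker [21] that linearly independent messages have independent, uniform codewords. Any $2^k$ messages include $k$ linearly independent ones, so the set in (10) has fewer than $2^k$ elements. For BPSK we may take $\sigma^2=\mathcal E/\log2$. The sequence is then almost surely $(c_0R/\log2)$-spread, and Theorem 6 gives (12).

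For (b), let $\Gamma>ec_0$ and $p=c_0/\Gamma$. Draw the symbols independently, equal to $0$ with probability $1-p$ and to each of $\pm\sqrt{\mathcal E/p}$ with probability $p/2$. An on-off detector obtains

$$H_{\sf B}\big(p(1-e^{-\mathcal E/p})\big)-pH_{\sf B}\big(1-e^{-\mathcal E/p}\big)=\mathcal E\log(1/p)+o(\mathcal E)$$

nats per symbol as $\mathcal E\to0$. For small $\mathcal E$, the rate $R=\mathcal E(\log(1/p)-1)$ is therefore reliably decodable.

Here we may take $\sigma^2=\mathcal E/(p\log(1/p))$, so (G1) gives $\beta\le c_0\mathcal E/p=\Gamma\mathcal E$. It remains to discard the codewords whose energy exceeds $N\mathcal E$. By the central limit theorem, about half of the codewords remain. The rate, the spread condition and the vanishing error probability are all preserved. ∎
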